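# Online AUC Maximization against an Adversarial Rare Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for online AUC maximization concern a convex surrogate of the Area Under the ROC curve (AUC). For the AUC itself there is a basic obstacle: on arbitrary streams, even one real-valued feature cannot be learned online. We show that the obstacle disappears once the majority class alone arrives in random order. The data set is arbitrary, and an adversary chooses the rare examples, their order and their arrival times. For every class of scorers of finite VC dimension, two buffers and one call per round to a batch AUC maximizer attain the rate known for i.i.d. data. For linear scorers, a similar rate holds even when the adversary watches the stream, with no margin or norm assumption. For general classes it does not: we construct a class of VC dimension at most three on which such an adversary reduces every learner to guessing.

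## 1. Introduction

In fraud, spam and intrusion detection, examples arrive one at a time and one class is much rarer than the other. Accuracy says little about such data, so performance is usually measured by AUC. Zhao et al. (2011) introduced online AUC maximization. They kept a buffer for each class and aimed to match the AUC of the best scorer in hindsight. Their analysis, like the work that followed, replaces AUC by a convex surrogate. Within a restricted class of scorers, small surrogate regret does not imply small AUC regret.

Removing the surrogate is more than a computational problem. Worst-case online learning with a zero-one loss requires finite Littlestone dimension (Littlestone, 1988), which linear scorers, trees and neural networks on real features do not have. The usual remedy is to assume that every instance is random. That is plausible for ordinary traffic, but not for the rare class, which is often produced by an opponent.

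In this work we show that randomness in the *order of the majority class* is enough. Let $T_+$ and $T_-$ be the numbers of rare and majority examples, let $T=T_++T_-$, and let $N$ be the buffer size.

- For every class of VC dimension $d$, against an adversary who fixes the rare examples in advance, the expected AUC regret is
$$O\Big(\sqrt{d/T_+}+\sqrt{d/N}+\sqrt{(d+\log T)/T_-}\Big)$$
(Theorem 1). Finite VC dimension is also necessary, so it characterizes learnability.
- For linear scorers, a similar bound holds against an adversary who sees the whole past (Theorem 2).
- Against that adversary, finite VC dimension is not sufficient (Theorem 3). The construction also gives a negative answer, for adaptive injections, to a question of Goel et al. (2023) on learning with abstention.

The main difficulty is that a rare example may resemble nothing seen before. We therefore label each new instance as rare and refit the scorer before scoring it. By itself this would flatter the majority examples as well. So we mislabel a random group of buffered majority examples in the same way, and report only the rank of the new instance within that group.

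Section 2 discusses earlier work. Section 3 gives the algorithms and their guarantees, Section 4 gives the impossibility results, and Section 5 concludes.

## 2. Related Work

Three lines of research bear on our results.

**Online AUC maximization.** Kar et al. (2013) observed that the proof of Zhao et al. (2011) overlooks the dependence between classifier and buffer. They proved average surrogate regret $\tilde O(1/\sqrt N)$ instead. Wang et al. (2013) also analyze finite buffers, while Gao et al. (2013) and Ying et al. (2016) avoid buffers by using the square loss. Some of these results allow both classes to be adversarial, but none gives vanishing regret for the AUC itself. Online multicalibration controls many losses at once, but relies on an online learner for the comparison class (Farina & Perdomo, 2026).

**Online learning beyond the worst case.** VC classes are learnable online when all instances are i.i.d. (Lazaric & Munos, 2012; Buzaglo & Hazan, 2026) or smoothed (Haghtalab et al., 2021). We place no such condition on the rare class.

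The closest model is that of Goel et al. (2023). There an adversary injects correctly labeled points into an i.i.d. stream, and the learner may abstain on injected points for free. They learn every VC class when the distribution is known, and ask whether this knowledge is needed. Without it, Yu & Blanchard (2026) obtain sublinear error for all VC classes against oblivious adversaries, and for structured classes such as halfspaces against adaptive ones. Edelman & Goel (2026) prove an $\Omega(\sqrt T)$ lower bound. Our upper bounds allow no abstention and do not assume that any scorer fits the data. On the other hand, our labels reveal which points were adversarial.

**Conformal prediction and perturbed leaders.** Ranking a point within an exchangeable group is conformal prediction, and Lemma 2 adapts the independence theorem for online conformal p-values (Vovk et al., 2005). Training on a mixture of test points and known null points appears in Marandon et al. (2024). Lemma 3 uses the be-the-leader argument of Kalai & Vempala (2005), with sample points as the perturbation, as in Block et al. (2022) and Haghtalab et al. (2022). Our observation is that one group of points can play both roles, so the leader need not be stable on adversarial instances. Lemma 4 is a ranking version of the halfspace containers of Braverman et al. (2021).

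## 3. Online AUC Maximization with an Adversarial Rare Class

### 3.1. Problem Definition

Let $\mathcal F$ be a class of scorers $f:\mathcal X\to\mathbb R$. Let $d\ge1$ be the VC dimension of its *level sets* $\{x:f(x)>a\}$, where $f\in\mathcal F$ and $a\in\mathbb R$. The rare class is the positive one, although the results hold for all $T_+,T_-\ge1$.

The learner knows $T$ and $d$. At trial $t$ it receives $x_t$, issues a score $s_t$ in the grid $\{0,1/T,\dots,1\}$, and then receives $y_t\in\{-1,+1\}$.

The adversary chooses a multiset $Z$ of $T_-$ negative instances, which arrive in uniformly random order. We consider two kinds of adversary.

- An **oblivious** adversary fixes the label sequence and the sequence of positives in advance. Both may depend on $Z$.
- An **adaptive** adversary fixes only $Z$ and $T_+$. At each trial, having seen the whole past, it either releases the next negative or inserts a positive of its choice.

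The case of i.i.d. negatives from an unknown distribution follows by conditioning on $Z$.

Let $\psi(u)=\mathbb I_{(u>0)}+\frac12\mathbb I_{(u=0)}$. The rank of $x$ in a multiset $R$ is
$$r_f(x;R)=\frac1{|R|}\sum_{z\in R}\psi\big(f(x)-f(z)\big).$$
We compare
$$\mathrm{AUC}^*=\max_{f\in\mathcal F}\frac1{T_+}\sum_{t:\,y_t=+1}r_f(x_t;Z)
\qquad\text{and}\qquad
\mathrm{AUC}_{\rm on}=\frac1{T_+T_-}\sum_{t:\,y_t=+1}\ \sum_{t':\,y_{t'}=-1}\mathbb I_{(s_t>s_{t'})}.$$
The *regret* is $\mathrm{AUC}^*-\mathrm{AUC}_{\rm on}$. Ties earn half credit for the comparator and none for the learner. Unlike in Zhao et al. (2011), an example is never rescored after its label is known.

The grid is needed to make the problem meaningful. With unlimited precision, the scores $s_t=-\sum_{t'<t}y_{t'}3^{-t'}$ have AUC one without looking at any instance.

Define the excess false positive rate
$$\Gamma=\max_{a}\Big[\frac1{T_-}\sum_{t:\,y_t=-1}\mathbb I_{(s_t\ge a)}-(1-a)\Big],$$
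where $a$ ranges over the grid. It lets us analyze the two classes separately.

**Lemma 1.** *We have $\mathrm{AUC}_{\rm on}\ge\frac1{T_+}\sum_{t:\,y_t=+1}s_t-\Gamma$.*

*Proof.* A positive with score $a$ lies strictly above at least a fraction $a-\Gamma$ of the negatives. □

We also use a standard sampling bound. For $R\subseteq Z$, let $\Delta(R)$ be the largest difference between the frequencies of a level set in $R$ and in $Z$. On the finite set $Z$, each set $\{f\ge a\}$ is also a level set. Hence $|r_f(x;R)-r_f(x;Z)|\le\Delta(R)$ for all $f$ and $x$. There is an absolute constant $c$ such that a uniformly random $R$ of size $m$ satisfies
$$\mathrm E\,\Delta(R)\le c\sqrt{d/m},\qquad \Pr\Big(\Delta(R)>c\sqrt{d/m}+u\Big)\le e^{-2mu^2}.\tag{1}$$
With replacement, these are the VC and bounded-difference inequalities (Devroye & Lugosi, 2001). They also hold without replacement, since expectations of convex functions of the sample sum, such as $\Delta$ and $e^{\lambda\Delta}$, can only decrease (Hoeffding, 1963; Gross & Nesme, 2010).

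### 3.2. Online Learning Algorithm for VC Classes

Throughout this subsection the adversary is oblivious. Algorithm 1 gives the framework. It adds to each score a shift
$$\beta_k=(4c+7)\sqrt{(d+\ln T)/k},$$
where $k$ is the number of negatives seen. The shift protects positives that arrive while $k$ is still small.

**Algorithm 1** A Framework for Online AUC Maximization

```
Input: buffer size N ≥ 2
Initialize B₊ = B₋ = ∅ and n = k = 0
for t = 1, ..., T do
  Receive x_t
  if k < 2 then s_t = 1
  else
    m = largest power of two not exceeding min{n+1, k/2, N/2}
    if m has changed or |B₊| = N then B₊ = ∅
    p_t = ComputeScore(x_t, B₊, B₋, m)
    s_t = min{1, p_t + β_k}, rounded down to the grid
  Issue s_t and receive y_t
  if y_t = +1 then n = n + 1, and add x_t to B₊ if k ≥ 2
  else k = k + 1 and B₋ = UpdateBuffer(B₋, x_t)
end for
```

The values of $m$ and the contents of $B_+$ are determined by the adversary's initial choices. We now describe the two routines.

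#### 3.2.1. Update Buffer

UpdateBuffer adds the new negative to $B_-$. If the buffer then holds $N+1$ instances, it deletes one of them uniformly at random. Unlike reservoir sampling, this rule treats the newcomer exactly like the older members, which Lemma 2 requires.

The set of arrival times held in $B_-$ is independent of the order of $Z$. At any fixed trial, $B_-$ is therefore a uniformly random subset of $Z$ of size $\min\{k,N\}\ge 2m$.

#### 3.2.2. Compute Score

Algorithm 2 calls a batch AUC maximizer. We take its output to be a deterministic function of its two input multisets.

**Algorithm 2** A Refitting Approach for ComputeScore

```
Input: instance x, buffers B₊ and B₋, group size m
Draw disjoint uniformly random subsets C and R of B₋, each of size m
f̂ = a maximizer of AUC over F, with positives B₊ ∪ C ∪ {x} and negatives R
below = #{z ∈ C : f̂(z) < f̂(x)},  tied = #{z ∈ C : f̂(z) = f̂(x)}
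Draw U uniformly from [0,1]
Return p = (below + U·(tied + 1)) / (m + 1)
```

Thus $\hat f$ maximizes $\sum_{u\in B_+\cup C\cup\{x\}}r_f(u;R)$. The next lemma shows that refitting gives the negatives no advantage.

**Lemma 2.** *The values $p_t$ computed at negative trials are independent and uniform on $[0,1]$.*

*Proof.* Regard the members of $Z$ as distinct items. Fix a negative trial $t$ and let $B'=B_-\cup\{x_t\}$. Condition on the unordered set $B'$ and on the sequence of later negatives. The arrival times of the members of $B'$ are independent of the order of $Z$, so $x_t$ is uniform in $B'$.

It follows that $(\{x_t\},C,R)$ is a uniformly random triple of disjoint subsets of $B'$ of sizes $1,m,m$. Condition further on $C\cup\{x_t\}$ and $R$. This determines $\hat f$, while $x_t$ remains uniform in $C\cup\{x_t\}$. Its randomized rank $p_t$ is therefore uniform on $[0,1]$.

All later deletions and subsamples are uniform choices from unordered sets. So, given $B'$ and the later negatives, the later values of $p$ are independent of $p_t$. Hence $p_t$ is uniform conditionally on all later values, and backward induction completes the proof. □

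We turn to the positives. A *block* is a maximal run of trials with $k\ge2$ during which $B_+$ is not emptied. The value of $m$ is constant in a block.

**Lemma 3.** *Let $x^1,\dots,x^j$ be the positives of a block with group size $m$. Let $\hat f_i$ and $R_i$ be the scorer and the set $R$ used for $x^i$. For every $f\in\mathcal F$,*
$$\sum_{i=1}^j\mathrm E\,r_{\hat f_i}(x^i;R_i)\ \ge\ \sum_{i=1}^j r_f(x^i;Z)-2c\sqrt{dm}.$$

*Proof.* At every trial of the block, $(C,R)$ is a uniformly random pair of disjoint $m$-subsets of $Z$. For such a pair define
$$J_i(f)=\sum_{l\le i}r_f(x^l;R)+\sum_{z\in C}r_f(z;R),\qquad \Phi_i=\mathrm E\max_{f\in\mathcal F}J_i(f).$$
The scorer $\hat f_i$ maximizes $J_i$, so
$$\max J_i-\max J_{i-1}\le J_i(\hat f_i)-J_{i-1}(\hat f_i)=r_{\hat f_i}(x^i;R).$$
The left side of the lemma is therefore at least $\Phi_j-\Phi_0$.

Since $\psi(u)+\psi(-u)=1$, we have $\sum_{z\in C}r_f(z;C)=m/2$ for every $f$. Thus $J_0(f)\le m/2+m(\Delta(C)+\Delta(R))$, and (1) gives $\Phi_0\le m/2+2c\sqrt{dm}$.

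For fixed $f$, exchanging $C$ and $R$ shows that $\mathrm E J_0(f)=m/2$. Also $\mathrm E\,r_f(x;R)=r_f(x;Z)$. Hence
$$\Phi_j\ge\mathrm EJ_j(f)=\sum_{i\le j}r_f(x^i;Z)+m/2,$$
and the lemma follows. □

Combining the lemmas gives the regret bound.

**Theorem 1.** *For every class $\mathcal F$ of VC dimension $d$ and every oblivious adversary, Algorithm 1 satisfies*
$$\mathrm E\big[\mathrm{AUC}^*-\mathrm{AUC}_{\rm on}\big]=O\Big(\sqrt{\frac d{T_+}}+\sqrt{\frac dN}+\sqrt{\frac{d+\log T}{T_-}}\Big),\qquad \mathrm E\,\Gamma=O\Big(\sqrt{\frac{d+\log T}{T_-}}\Big),$$
*with absolute constants.*

*Proof.* By Lemma 2, the scores of the negatives are independent. One that is preceded by $k\ge2$ negatives is at least $a$ with probability at most $1-a+\beta_k$. Hoeffding's maximal inequality over the $T+1$ grid points gives
$$\mathrm E\,\Gamma\le\frac{2+\sum_{k=2}^{T_-}\beta_k}{T_-}+\sqrt{\frac{\ln(T+1)}{2T_-}},$$
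which is the second claim.

Now consider a positive trial. If $k<2$, its score is 1, which is at least any rank. Otherwise, let $r^U(R)$ be the fraction of $R$ below $x_t$ under $\hat f$, plus $U$ times the fraction tied with $x_t$. Then
$$\mathrm E_U\,r^U(R)=r_{\hat f}(x_t;R),\qquad p_t=\frac{m\,r^U(C)+U}{m+1},\qquad |r^U(C)-r^U(R)|\le\Delta(C)+\Delta(R).$$
Since $r^U(R)\le1$, we obtain
$$s_t\ge r^U(R)-e_t-\frac1T,\qquad e_t=\Big(\Delta(C)+\Delta(R)+\frac1m-\beta_k\Big)_+.\tag{2}$$

There are two cases for $e_t$. If the minimum defining $m$ is $k/2$, then $m>k/4$. By (1) with $u=\sqrt{\ln T/(2m)}$ and the choice of $\beta_k$, we have $e_t=0$ except with probability $2/T$, so $\mathrm E\,e_t\le6/T$. Otherwise $m>\frac12\min\{n+1,N/2\}$, and (1) gives $\mathrm E\,e_t=O(\sqrt{d/(n+1)}+\sqrt{d/N})$. Summing over the positives,
$$\sum\mathrm E\,e_t=O\big(\sqrt{dT_+}+T_+\sqrt{d/N}\big).$$

Next apply Lemma 3, with the scorer that attains $\mathrm{AUC}^*$, to each block containing a positive. At most $T_+/N$ blocks fill $B_+$, and each costs at most $2c\sqrt{dN}$. The remaining blocks have distinct group sizes, which are powers of two not exceeding $T_+$. Together they cost $O(\sqrt{dT_+})$. With (2), this yields
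$$\mathrm E\sum_{t:\,y_t=+1}s_t\ \ge\ T_+\mathrm{AUC}^*-O\big(\sqrt{dT_+}+T_+\sqrt{d/N}\big).$$
Lemma 1 completes the proof. □

**Remark.** First, buffers of size $O(d/\varepsilon^2)$ cost only $\varepsilon$ in AUC, however long the stream is. Second, the bound on $\Gamma$ means that raising an alarm when $s_t\ge1-\alpha$ has false positive rate at most about $\alpha$, for all $\alpha$ at once. Third, the theorem reduces the online problem to the batch problem. It does not make the batch problem computationally easy.

### 3.3. Linear Scorers against an Adaptive Adversary

An adaptive adversary can make $B_+$ depend on the buffered negatives, which breaks Lemma 2. For linear scorers $f(x)=w\cdot x$ on $\mathbb R^q$ we use geometry instead.

The learner appends to each instance an independent uniform coordinate in $[0,1]$. The instances then lie in $\mathbb R^D$, where $D=q+1$, and their last coordinates are almost surely distinct. For small $\epsilon$, the scorers $(w,\epsilon)$ and $(w,-\epsilon)$ break the ties of $w$ in opposite ways. So some linear scorer on $\mathbb R^D$ attains at least $\mathrm{AUC}^*$ with no credit for ties.

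For a set $R$ of $m$ distinct points, let $\rho_w(x)=\frac1m|\{z\in R:w\cdot z<w\cdot x\}|$. The next lemma bounds all these functions from above by a small family.

**Lemma 4.** *There is a family $\mathcal E(R)$ of at most $(m^2+D+1)^{2D}$ functions $h:\mathbb R^D\to[0,1]$ with the following properties.*

1. *For every $w$, some $h\in\mathcal E(R)$ satisfies $h\ge\rho_w$ on all of $\mathbb R^D$.*
2. *For $h\in\mathcal E(R)$ and $a\in(0,1]$, the set $\{h\ge a\}$ is a union of $D$ open halfspaces and contains at most a fraction $1-a$ of $R$.*

*Proof.* Take the hyperplanes $(z-z')^\perp$ for distinct $z,z'\in R$, together with the coordinate hyperplanes. There are $L\le m^2+D$ of them. They divide $\mathbb R^D$ into at most $(L+1)^D$ closed, pointed, full-dimensional cones. Choose a point in the relative interior of each nonzero face.

A *flag* is a chain of faces $K_1\subset\dots\subset K_D$ with $\dim K_i=i$. Each face has at most $L$ facets, so there are at most $(L+1)^{2D}$ flags. For a flag with chosen points $v_1,\dots,v_D$, put $h=\max_i\rho_{v_i}$ in $\mathcal E(R)$.

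Number $R$ as $z_1,\dots,z_m$ in the order induced by the interior of $K_D$. Every $v\in K_D$ has $v\cdot z_1\le\dots\le v\cdot z_m$. Thus $\rho_v(x)\ge j/m$ if and only if $v\cdot x>v\cdot z_j$. In particular $h(z_j)\le(j-1)/m$, and the second property follows.

Every $w$ is a nonnegative combination of the chosen points of some flag. Indeed, take a cone $K_D$ containing $w$ and subtract the largest multiple of $v_D$ that leaves a point of $K_D$. The remainder lies in a facet, where we repeat the step. If $\rho_w(x)=j/m>0$, then $w\cdot(x-z_j)>0$. Hence $v_i\cdot(x-z_j)>0$ for some $i$, and $h(x)\ge j/m$. □

Let $\varepsilon(j)=c'D\sqrt{\ln T/j}$, where $c'$ is a sufficiently large absolute constant.

**Algorithm 3** An Envelope Approach for Linear Scorers

```
Store the first N negatives. Issue the score 1 until one has arrived.
At a trial preceded by k ≥ 1 negatives:
  m = largest power of two not exceeding min{k, N}
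  R = the first m negatives
  Draw h from the exponential-weights distribution on E(R)
  Issue min{1, h(x_t) + ε(m)}, rounded down to the grid
  if y_t = +1 then credit every h ∈ E(R) with the gain min{1, h(x_t) + ε(m)}
Restart the weights when m changes, or N positives after the last restart.
```

The weights can be recomputed from the at most $N$ positives received since the last restart. For fixed $q$, a trial takes a number of arithmetic operations polynomial in $N$.

**Theorem 2.** *For linear scorers on $\mathbb R^q$ and every adaptive adversary, Algorithm 3 satisfies*
$$\mathrm E\big[\mathrm{AUC}^*-\mathrm{AUC}_{\rm on}\big]=O\Big(\sqrt{\frac q{T_+}}\,\log T+q\sqrt{\frac{\log T}{\min\{N,T_-\}}}\Big).$$

*Proof.* We may assume $q\le T$. Imagine that the extra coordinates of the negatives are drawn in advance, and condition on the resulting set $Z\subset\mathbb R^D$. Its order is still uniform.

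Unions of $D$ halfspaces cut out at most $(T+1)^{D(D+1)}$ subsets of $Z$. By Hoeffding's inequality and a union bound, the following event has probability at least $1-1/T$. For every $j$, the frequency of every such union among the first $j$ negatives, and among the last $j$ negatives, is within $\varepsilon(j)$ of its frequency in $Z$. Failure of this event contributes $O(1/T)$ to the bounds below.

Let $w\in\mathbb R^D$ attain at least $\mathrm{AUC}^*$ with no credit for ties. Between two restarts, take $h\in\mathcal E(R)$ with $h\ge\rho_w$. On the event, the gain of $h$ at any point $x$ is at least the fraction of $Z$ that $w$ places strictly below $x$.

On every sequence of $j$ gain vectors with entries in $[0,1]$, exponential weights with a decreasing learning rate has regret $O(\sqrt{j\ln|\mathcal E(R)|})$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3). Here $\ln|\mathcal E(R)|=O(q\log T)$, and there are $O(\log T+T_+/N)$ restarts. By the Cauchy–Schwarz inequality, the expected average score of the positives is at least
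$$\mathrm E\,\mathrm{AUC}^*-O\Big(\sqrt{q/T_+}\,\log T+\sqrt{q\log T/N}\Big).$$

Now consider a negative preceded by $k\ge1$ negatives. Given the past and the drawn $h$, it is uniform among the last $T_--k$ negatives. Its score reaches $a$ only if it lies in $\{h\ge a-\varepsilon(m)\}$. On the event, Lemma 4 bounds the conditional probability of this by
$$1-a+2\varepsilon(m)+\varepsilon(T_--k).$$
We sum over $k$, use $m>\frac12\min\{k,N\}$, and apply the Azuma–Hoeffding inequality at each grid point. This gives $\mathrm E\,\Gamma=O(q\sqrt{\log T/\min\{N,T_-\}})$. Lemma 1 completes the proof. □

## 4. Impossibility Results

In this section we examine which of the preceding assumptions are needed. The learner may use unlimited time and memory.

### 4.1. Setup

Let $T=2n$. Draw the labels by fair coins until one class has $n$ members, and give the other label to the remaining trials. Let $H_t$ consist of the instances, labels and scores before trial $t$. Our adversaries are randomized, and averaging gives a deterministic one for each learner.

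**Lemma 5.** *Let $\kappa\in[0,1]$. Suppose that at every coin trial and for every grid point $a$,*
$$\Pr(s_t\ge a\mid H_t,y_t=+1)\le\kappa+(1-\kappa)\Pr(s_t\ge a\mid H_t,y_t=-1).$$
*Then $\mathrm E\,\mathrm{AUC}_{\rm on}\le(1+\kappa)/2+O(\sqrt{\log T/T})$.*

*Proof.* The variables
$$\xi_t(a)=\mathbb I_{(y_t=+1)}\big(\mathbb I_{(s_t\ge a)}-\kappa\big)-(1-\kappa)\,\mathbb I_{(y_t=-1)}\mathbb I_{(s_t\ge a)}$$
lie in $[-1,1]$ and have nonpositive conditional mean at coin trials. The number of other trials is the absolute value of the sum of the coins, so its mean is at most $\sqrt T$. By the Azuma–Hoeffding inequality, $\zeta=\frac1n\max_a\sum_t\xi_t(a)$ has mean $O(\sqrt{\log T/T})$. Taking $a=0$ shows that $\zeta\ge0$.

The fraction of positives strictly above a given negative is at most $\kappa+\zeta$ plus $1-\kappa$ times the fraction of negatives strictly above it. The latter fraction averages at most $1/2$. □

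The hypothesis holds with $\kappa=0$ whenever each coin is independent of $(H_t,x_t)$.

### 4.2. Tightness of Theorem 1

**Proposition 1.** *In each of the following cases the adversary is oblivious, and $o(1)$ stands for $O(\sqrt{\log T/T})$.*

1. *If $d=\infty$, it can force $\mathrm{AUC}^*=1$ and $\mathrm E\,\mathrm{AUC}_{\rm on}\le\frac12+o(1)$.*
2. *If it may also order the negatives, it can force the same for the single scorer $f(x)=x$ on $\mathbb R$.*
3. *Suppose $s_t=\phi_t(w_t\cdot x_t)$, where $w_t$ and the nondecreasing function $\phi_t$ are chosen before $x_t$ is seen. For linear scorers on $\mathbb R^2$, it can force $\mathrm{AUC}^*=1$ and $\mathrm E\,\mathrm{AUC}_{\rm on}\le\frac34+o(1)$.*
4. *For linear scorers on $\mathbb R^q$ with $2\le q\le n$, it can force expected regret $\Omega(\sqrt{q/T})-o(1)$.*

*Proof.* (1) Present $T$ shattered points in a random order independent of the labels, and apply Lemma 5 with $\kappa=0$.

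(2) Take $x_t=-\sum_{t'<t}y_{t'}3^{-t'}$. This is determined by the past, and it places every positive above every negative.

(3) Put all negatives at the origin. For independent fair signs $\sigma_j$, let $\theta_j=-\sum_{i<j}\sigma_i3^{-i}$, and let the $j$-th positive be $\sigma_j(1,\theta_j)$. The vector $(-\theta_{n+1},1)$ gives every positive a positive score. With conditional probability at least $1/2$, a positive has $w_t\cdot x_t\le0$ and so scores no higher than the origin would. Lemma 5 applies with $\kappa=1/2$.

(4) Draw all instances independently and uniformly from the $q$ basis vectors, so that Lemma 5 applies with $\kappa=0$. Let $X_i$ and $X_i'$ count the $i$-th vector among the positives and the negatives. The scorer with $w_i=\mathbb I_{(X_i>X_i')}$ has AUC $\frac12+\frac1{4n}\sum_i|X_i-X_i'|$. Each difference has second moment $\Theta(n/q)$ and fourth moment $O(n^2/q^2)$. Hence $\mathrm E|X_i-X_i'|=\Omega(\sqrt{n/q})$. □

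Part 1 and Theorem 1 show that finite VC dimension characterizes learnability against oblivious adversaries. Part 3 applies to every method that predicts with a current weight vector, including those of Zhao et al. (2011). Part 4 shows that, for balanced classes and $N\ge T_+$, Theorem 1 is optimal up to a constant once $d$ exceeds a constant multiple of $\log T$.

### 4.3. An Adaptive Adversary Defeats a VC Class

It remains to ask whether Theorem 2 extends to all VC classes. We construct positives that cannot be distinguished from the next negative when they arrive, although a simple class separates them from all negatives.

We begin with a symbolic description of the stream. Let $S$ be a set of $2T$ *negative symbols*, and define *histories* recursively. The empty sequence is a history. If $h$ is a history of length less than $T$, introduce a new *positive symbol* $x_h$, and declare $hx_h$ and all $hz$ with $z\in S$ to be histories. Let $A$ be the finite set of all symbols. Note that $x_h$ occurs in a history only immediately after the prefix $h$.

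For $|h|<T$ and $z\in S$ not occurring in $h$, the *switch* $\tau_{h,z}$ is the partial injection of $A$ that fixes the entries of $h$, sends $x_h$ to $z$, and is undefined elsewhere. Let $M$ consist of the identity and all compositions of switches and their inverses.

**Lemma 6.** *Let $\mu\in M$ be different from the identity.*

1. *The domain of $\mu$ is contained in the entries of one history.*
2. *If this domain contains $x_h$ and a symbol not occurring in $hx_h$, then $\mu$ is defined at, and fixes, every entry of $hx_h$.*

*Proof.* A switch or an inverse switch is defined exactly on the entries of one history, and fixes all of them but the last. The first claim follows by considering the first factor applied in $\mu$.

Under the hypothesis of the second claim, $hx_h$ is a proper prefix of that factor's history, so the factor fixes its entries. By injectivity, the image of the other symbol still does not occur in $hx_h$. The hypothesis therefore passes to the remaining factors, and induction applies. □

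To hide the symbols, we use a theorem from semigroup theory. The set $M$ is a finite inverse monoid, and its natural partial order is restriction of maps. An inverse monoid is *F-inverse* if every fibre of the homomorphism onto its maximal group image has a greatest element in the natural order.

**Fact** (Auinger, Bitterlich & Otto, 2025). *Every finite inverse monoid is the image of a finite F-inverse monoid under a surjective, idempotent-separating homomorphism.*

**Lemma 7.** *There are a finite set $X$, a finite group $G$ and injections $\iota_g:A\to X$ for $g\in G$ with the following properties.*

1. *If $|h|<T$, $z\in S$ does not occur in $h$, and $g$ is uniform in $G$, then the sequences $\iota_g(hx_h)$ and $\iota_g(hz)$ have the same distribution.*
2. *The sets $P_g=\iota_g(A\setminus S)$, together with the empty set, shatter no three points.*

*Proof.* Let $F\to M$ be the homomorphism given by the Fact, and let $G$ be the maximal group image of $F$. Let $\mu_g\in M$ be the image of the greatest element of $F$ over $g$. Inversion and homomorphisms preserve the natural order, and the identity of $F$ is maximal in that order. Consequently:

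- $\mu_1$ is the identity, and $\mu_{g^{-1}}=\mu_g^{-1}$;
- $\mu_g\circ\mu_{g'}$ is a restriction of $\mu_{gg'}$;
- every element of $M$ is a restriction of some $\mu_g$.

By the first two properties, the rule
$$(g,u)\sim(g',u')\iff\mu_{g'^{-1}g}(u)=u'\tag{3}$$
defines an equivalence relation on $G\times A$. Let $X$ be the set of classes, and let $\iota_g(u)$ be the class of $(g,u)$. Each $\iota_g$ is injective because $\mu_1$ is the identity.

For the first claim, choose $\gamma$ such that $\mu_\gamma$ extends $\tau_{h,z}$. By (3), $\iota_{g\gamma}(hx_h)=\iota_g(hz)$. The claim follows because $g\gamma$ is uniform.

For the second claim, suppose three points are shattered. They lie in a common $P_g$, so they are the images under $\iota_g$ of three positive symbols. By (3), $\iota_g(u)\in P_{g'}$ exactly when $\mu_{g'^{-1}g}(u)$ is defined and is a positive symbol.

For each pair of the three symbols, some $P_{g'}$ contains the images of that pair but not of the third. The corresponding map $\mu_{g'^{-1}g}$ is not the identity. By Lemma 6, the pair therefore occurs in one history. We can thus name the symbols $x_{h_1},x_{h_2},x_{h_3}$ so that $h_1x_{h_1}$ is a prefix of $h_2$ and $h_2x_{h_2}$ is a prefix of $h_3$.

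Consider the map for the pair $x_{h_2},x_{h_3}$. By Lemma 6 it fixes every entry of $h_2$, including $x_{h_1}$. So its set $P_{g'}$ contains the third point as well, a contradiction. □

**Theorem 3.** *There is a class of $\{0,1\}$-valued scorers on a countable domain, with $d\le3$, that has the following property. For every even $T$ and every learner, some adaptive adversary forces*
$$\mathrm{AUC}^*=1,\qquad \mathrm E\,\mathrm{AUC}_{\rm on}\le\frac12+O\Big(\sqrt{\frac{\log T}T}\Big).$$

*Proof.* Take the disjoint union over $T$ of the sets $X$, and let $\mathcal F$ consist of the indicators of all the sets $P_g$. These sets and the empty set still shatter no three points. The only other level set is the whole domain, so $d\le3$.

The adversary draws $g$ uniformly, and lets $Z$ be the image under $\iota_g$ of $n$ fixed negative symbols. It draws the labels as in Section 4.1 and keeps track of the symbolic history $h$. At a positive trial it presents $\iota_g(x_h)$. The indicator of $P_g$ has AUC one.

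The symbolic stream is independent of $g$. Given $h$, the next negative symbol does not occur in $h$. By Lemma 7, the sequence of instances up to and including trial $t$ then has the same distribution under either outcome of the coin. The coin is therefore independent of $(H_t,x_t)$, and Lemma 5 applies with $\kappa=0$. □

The same class applies to the model of Goel et al. (2023). There a distribution and a target set are fixed in advance. Each instance is either a fresh draw or an injection, and is labeled by the target. The learner is charged for each mistake and for each abstention on a fresh draw.

**Corollary 1.** *When the distribution is unknown and injections may depend on past instances, there is a class of sets of VC dimension at most two on which every learner can be charged at least $T/4$ in expectation.*

*Proof.* Draw $g$ uniformly. Use the uniform distribution on $\iota_g(S)$ and the target $P_g$, and inject $\iota_g(x_h)$ with probability $1/2$ at each trial. Since $|S|=2T$, with probability at least $1/4$ the instance is instead a fresh draw whose symbol is not in $h$. By Lemma 7, the learner's view has the same distribution in the two cases. Predicting negative is charged in the first case, and every other response is charged in the second. □

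## 5. Conclusion

This paper studied online maximization of the true AUC when only the majority class arrives in random order. Against an oblivious adversary, VC dimension characterizes learnability, and buffers of fixed size reduce the online problem to the batch problem. Linear scorers remain learnable against an adaptive adversary, whereas some classes of VC dimension at most three do not. We leave open which classes are learnable against adaptive adversaries, and whether the factor $q$ in Theorem 2 can be replaced by $\sqrt q$.

## References

Auinger, K., Bitterlich, J., and Otto, M. Finite approximation of free groups I: the F-inverse cover problem. *Advances in Mathematics*, 2025. arXiv:2208.03273.

Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. Smoothed online learning is as easy as statistical learning. In *COLT*, 2022.

Braverman, M., Kol, G., Moran, S., and Saxena, R. R. Near optimal distributed learning of halfspaces with two parties. In *COLT*, 2021.

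Buzaglo, G. and Hazan, E. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation.* Springer, 2001.

Edelman, E. and Goel, S. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. Preprint, 2026.

Farina, G. and Perdomo, J. C. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

Gao, W., Jin, R., Zhu, S., and Zhou, Z.-H. One-pass AUC optimization. In *ICML*, 2013.

Goel, S., Hanneke, S., Moran, S., and Shetty, A. Adversarial resilience in sequential prediction via abstention. In *NeurIPS*, 2023.

Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

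Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

Haghtalab, N., Han, Y., Shetty, A., and Yang, K. Oracle-efficient online learning for smoothed adversaries. In *NeurIPS*, 2022.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

Kar, P., Sriperumbudur, B. K., Jain, P., and Karnick, H. C. On the generalization ability of online learning algorithms for pairwise loss functions. In *ICML*, 2013.

Lazaric, A. and Munos, R. Learning with stochastic inputs and adversarial outputs. *Journal of Computer and System Sciences*, 78, 2012.

Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

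Marandon, A., Lei, L., Mary, D., and Roquain, E. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 52, 2024.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World.* Springer, 2005.

Wang, Y., Khardon, R., Pechyony, D., and Jones, R. Online learning with pairwise loss functions. arXiv:1301.5332, 2013.

Ying, Y., Wen, L., and Lyu, S. Stochastic online AUC maximization. In *NIPS*, 2016.

Yu, J. and Blanchard, M. Distribution-free sequential prediction with abstentions. Preprint, 2026.

Zhao, P., Hoi, S. C. H., Jin, R., and Yang, T. Online AUC maximization. In *ICML*, 2011.
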